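# Square-Root or Exponential: Convergence of Ordinal Comparison for Dependent GI/G/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stable GI/G/1 queues are ranked by their time-average queue lengths over $[0,t]$, with inputs coupled customer by customer. We assume light tails and a Cramér condition. For every such coupling, the probability of a wrong ranking either decays at least exponentially or equals $\exp[-(K\sqrt\Delta+o(1))\sqrt t\,]$, where $\Delta$ is the performance gap and $K$ solves a variational problem. Independent simulation minimizes $K$ and common random numbers maximize it. We determine exactly when dependence increases $K$. If the better queue has the larger arrival rate, no such coupling reduces the error probability by more than a constant factor. This is the case in the queueing example with which Dai and Chen illustrated common random numbers.

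**Key Words.** Ordinal comparison, common random numbers, convergence rate, single-server queues, large deviations.

## 1. Introduction

Suppose that two designs of a single-server queue are simulated over $[0,t]$, and that the one with the smaller average queue length is selected. Let $P_e(t)$ be the probability that the selection is wrong. We want to know how fast $P_e(t)$ tends to zero, and how much can be gained by making the simulations dependent.

For many systems the convergence is exponential (Ref. 1), and suitable positive dependence improves the exponent (Ref. 2). Dai and Chen (Ref. 3) proved that common random numbers (CRN) maximize the exponent for monotone systems, assuming a large deviation principle at speed $t$. Their illustration is the time-average length of a G/G/1 queue, for which that assumption is left as a hypothesis.

Later work showed that the average of a single queue behaves differently. Its overestimation probability decays subexponentially (Refs. 4–5). The correct speed is $\sqrt t$, as shown by Blanchet, Glynn, and Meyn (Ref. 6) for the M/M/1 queue and by Bazhba, Blanchet, Rhee, and Zwart (Ref. 7) for the Lindley recursion. The cause is one long busy period, whose logarithmic area asymptotics were computed by Duffy and Meyn (Ref. 8). These are the results closest to ours, and each concerns one queue.

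With two dependent queues, a long busy period in the better queue may force one in its competitor. Can this cancellation restore exponential convergence? If it cannot, does dependence help at all? To our knowledge, these questions have not been studied. We answer them for light-tailed queues satisfying a Cramér condition, under all couplings of the customer-by-customer kind considered in Ref. 3.

Section 3 shows that the decay is either of order $\sqrt t$ in the exponent or at least exponential. Section 4 evaluates the constant at speed $\sqrt t$ and shows that dependence has no effect on it below an explicit threshold. Section 5 proves that CRN maximize the constant, and that the gain is at most a bounded factor in $P_e(t)$ when the better queue has the larger arrival rate.

The separation of large from small busy periods follows Refs. 6–7, and the constant $K_0$ below is that of Ref. 8. The new points are the treatment of a difference of areas, its dual formula, and the role of the two arrival clocks.

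## 2. Dependent Queues and Common Random Numbers

Two first-come-first-served queues start empty. Customer $k\ge1$ reaches queue 1 at time $a_k=A_0+\dots+A_{k-1}$ and requires service $S_k$. The arrival rate is $\lambda=1/EA$. Primes denote the same quantities for queue 2.

**Definition 2.1.** A *scheme* is a joint law of the inputs, with the prescribed marginals, under which $\{(A_k,A_k')\}$ and $\{(S_k,S_k')\}$ are two independent i.i.d. sequences. In the CRN scheme, the two members of each pair are obtained by inversion from one uniform variable.

Put $X_k=S_k-A_k$ and $Y_k=S_k'-A_k'$. The waiting times satisfy $W_1=V_1=0$ and
$$W_{k+1}=(W_k+X_k)^+,\qquad V_{k+1}=(V_k+Y_k)^+ .$$
The system times are $T_k=W_k+S_k$ and $T_k'=V_k+S'_k$. The departure times are $D_k=a_k+T_k$ and $D'_k=a'_k+T'_k$. The area under the queue length of queue 1 is
$$H(t)=\sum_k[(t-a_k)^+-(t-D_k)^+],$$
and $H'(t)$ is defined likewise.

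**Assumption 2.1.** The following hold throughout.

(i) $A,S,A',S'$ are positive and have finite moment generating functions near zero. Moreover, $EX<0$ and $EY<0$.

(ii) $Ee^{\gamma X}=1$ for some $\gamma>0$, and $Ee^{sX}<\infty$ for some $s>\gamma$.

(iii) The limits $J=\lim H(t)/t$ and $J'=\lim H'(t)/t$ satisfy $\Delta=J'-J>0$.

Thus queue 1 is the better design, and $P_e(t)=\mathrm{Prob}[H(t)>H'(t)]$.

**Definition 2.2.** A scheme has

- *type 0* if $\lambda>\lambda'$, or if $\lambda=\lambda'$ and $\mathrm{Prob}[A\ne A']>0$;
- *type 1* if $A=A'$ a.s.;
- *type 2* if $\lambda<\lambda'$.

Dependence also enters through the convex function
$$\Gamma(p,q)=\log Ee^{pX-qY}.$$
By Jensen's inequality, $\Gamma(0,q)$ is nonnegative, and hence nondecreasing, for $q\ge0$.

**Lemma 2.1.** Let $p\ge0$ and $q'\ge q\ge0$.

(i) Among all schemes, CRN minimize $\Gamma(p,q)$.

(ii) Under CRN, $\Gamma(p,q')\le\Gamma(p,q)+\Gamma(0,q')$.

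(iii) Under CRN, $E[Ye^{sX}]/Ee^{sX}$ is nondecreasing on $[0,\gamma]$.

**Proof.** We have $Ee^{pX-qY}=Ee^{pS-qS'}\,Ee^{-pA+qA'}$. Each factor is the mean of an increasing function of one member of a pair times a decreasing function of the other. Common inversion minimizes such a mean (Ref. 9), which gives (i).

Under CRN, $X$ and $Y$ are nondecreasing functions of two independent variables. These remain independent under exponential tilting, so $X$ and $Y$ remain associated (Ref. 10). For (ii), we may assume that the right side is finite. Under the tilt $e^{-qY}$, the variables $e^{pX}$ and $e^{-(q'-q)Y}$ have nonpositive covariance. Hence
$$\Gamma(p,q')\le\Gamma(p,q)+\Gamma(0,q')-\Gamma(0,q).$$
In (iii), the derivative is the covariance of $X$ and $Y$ under the tilt $e^{sX}$. □

Call $\omega_k=1+A_k+S_k+A_k'+S_k'$ the *mass* of customer $k$. The *area* of a busy period is the sum of the system times of its customers. The Appendix collects the estimates that we need for busy periods. The letters $c,C$ denote positive constants that do not depend on $t$.

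## 3. Convergence Rate of Ordinal Comparison

Let $\bar z=(EX,EY)$ and
$$\Lambda^*(z)=\sup_{p,q\in R}\{pz_1-qz_2-\Gamma(p,q)\}.$$
A *path* is a continuous function $\xi=(x,y)$ on $[0,\infty)$ with $\xi(0)=0$ and finitely many linear pieces, the last of slope $\bar z$. Its cost and its reflections are
$$\mathcal I(\xi)=\int_0^\infty\Lambda^*(\dot\xi)\,du,\qquad w(u)=x(u)-\min_{[0,u]}x,\qquad v(u)=y(u)-\min_{[0,u]}y .$$
Define
$$F_0=\int_0^\infty w,\qquad F_1=\max_{h\ge0}\int_0^h(w-v),\qquad F_2=\int_0^\infty(w-v),$$
and
$$K_j=\inf\{\mathcal I(\xi)/\sqrt{F_j(\xi)}:F_j(\xi)>0\},\qquad \inf\emptyset=\infty. \tag{1}$$
Clearly, $K_0\le K_1\le K_2$. Replacing $\xi$ by $\kappa\xi(\cdot/\kappa)$ multiplies $\mathcal I$ by $\kappa$ and $F_j$ by $\kappa^2$. Theorem 4.1, whose proof uses only these definitions and Lemma 2.1, shows that $0<K_0<\infty$.

If $\xi$ interpolates the partial sums of $(X_k,Y_k)$ up to time $n$, then $w(k)=W_{k+1}$ and $v(k)=V_{k+1}$ for $k\le n$. Consequently,
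$$\Big|\int_0^nw-\sum_{k\le n}T_k\Big|+\Big|\int_0^nv-\sum_{k\le n}T_k'\Big|\le2\sum_{k\le n}\omega_k. \tag{2}$$

Put $R_n^0=\sum_{k\le n}T_k$ and $R_n^1=\sum_{k\le n}(T_k-T_k')$. Let $R_n^2=R_n^1$ if $V_{n+1}=0$, and $R_n^2=-\infty$ otherwise. The next lemma uses polygonal approximation, in the spirit of Ref. 11.

**Lemma 3.1.** Fix $M,\epsilon>0$ and $0<K<K_j$. For large $t$, all $n\le M\sqrt t$, and all $z\in[0,Mt]$,
$$\mathrm{Prob}[R_n^j\ge z]\le\exp\big(-K\sqrt{(z-\epsilon t)^+}+\epsilon\sqrt t\big).$$

**Proof.** For $M'$ large, the total mass exceeds $M'\sqrt t$ with probability at most $e^{-K\sqrt{Mt}}$. Exclude this event and fix $\eta>0$. Divide the customers greedily into at most $2M'/\eta+1$ consecutive blocks, each either a singleton or of mass at most $\eta\sqrt t$. Record the partition. For each block, record also a closed unit lattice square containing its sum of $(X_k,Y_k)$. There are at most $t^C$ records.

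By Chernoff's bound and the minimax theorem, a sum of $k$ terms falls in a compact convex set $B$ with probability at most $\exp[-k\min_{b\in B}\Lambda^*(b/k)]$. A record therefore has probability at most $e^{-\mathcal I(\xi)}$. Here $\xi$ crosses each block linearly with the minimizing increment, and has slope $\bar z$ after time $n$.

On $[0,n]$, each coordinate of $\xi$ is within $2\eta\sqrt t+O(1)$ of the interpolated walk. Reflection is 2-Lipschitz in the supremum norm. By (2), $\int_0^nw$ and $\int_0^nv$ are thus within $4M\eta t+O(\sqrt t)$ of $\sum T_k$ and $\sum T'_k$. If $V_{n+1}=0$, we also have
$$\int_n^\infty v=v(n)^2/(2|EY|)\le C\eta^2t.$$
For small $\eta$, the event $R_n^j\ge z$ therefore forces $F_j(\xi)\ge z-\epsilon t$. Apply (1) and sum over the records. □

**Theorem 3.1.** For a scheme of type $j$,
$$\lim_{t\to\infty}-t^{-1/2}\log P_e(t)=K_j\sqrt\Delta. \tag{3}$$

**Proof.** *Step 1: Upper bound on $P_e$.* Let $n'$ be the number of departures from queue 2 by time $t$. For types 0 and 2, let $n$ be the number of arrivals at queue 1 by time $t$. For type 1, let $n=n'$. Then
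$$H(t)-H'(t)\le\sum_{k\le n}T_k-\sum_{k\le n'}T_k'. \tag{4}$$
This is immediate for types 0 and 2. For type 1, it follows from
$$H(t)-H'(t)=\sum_k[(t-D_k')^+-(t-D_k)^+]. \tag{5}$$

Fix a small $\epsilon$ and a large $L$. Except with exponentially small probability, $n$ and $n'$ are within $\epsilon t$ of $\lambda t$ and $\lambda't$. Discard also the exceptional event of Lemma 6.1, of probability at most $e^{-L\sqrt t}$. Among the busy periods of queue 1 that start by customer $n$, at most $N$ are then *large*, meaning of area above $\delta t$. Form *windows* of customers from these as follows.

- For type 0, take the large busy periods themselves.
- For type 1, cut them off at customer $n$.
- For type 2, extend each to the end of the busy period of queue 2 containing its last customer, and merge windows that overlap.

The windows contain $O(\sqrt t)$ customers. For types 1 and 2, they lie in $\{1,\dots,n'\}$; for type 2 this uses $\lambda<\lambda'$.

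Each window starts with queue 1 empty. Emptying queue 2 at its start can only lower the $T_k'$, and it preserves a zero of $V$ at the end. Compute $R^j$ for each window from that window's own inputs. By (4) and Lemma 6.1(ii)–(iii), an error implies that these values sum to at least $(\Delta-C\epsilon)t$, with $C$ independent of $\epsilon$ and $L$.

There are polynomially many positions for the windows. For fixed positions, the values $R^j$ are independent. Truncate each value to $[0,\Delta t]$ and round it down to a multiple $z_i$ of $\epsilon t/N$. Apply Lemma 3.1, with $\epsilon/N$ in place of $\epsilon$, to each window with $z_i>0$. Since $\sum\sqrt{z_i}\ge\sqrt{\sum z_i}$, we obtain for every $0<K<K_j$
$$\liminf_{t\to\infty}-t^{-1/2}\log P_e(t)\ge\min\{L,\,K\sqrt{\Delta-C\epsilon}-\epsilon\}.$$
Let $L\to\infty$, $\epsilon\to0$, and $K\to K_j$.

We note a refinement for type 0. Fix $\delta_0\in(0,\Delta)$, and use instead $(\sum\sqrt{z_i})^2\ge\sum z_i+2\sqrt{z_1z_2}$. The probability of an error in which two busy periods begun by time $t$ have area above $\delta_0t$ is then at most
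$$\exp[-(K_0\sqrt{\Delta+2\delta_0}-o(1))\sqrt t\,]. \tag{6}$$

*Step 2: A window that follows a path.* Suppose $K_j<\infty$. By scaling, choose $\xi$ with
$$F_j(\xi)=\Delta+\epsilon,\qquad \mathcal I(\xi)\le K_j\sqrt{\Delta+\epsilon}+\epsilon.$$
For type 1, let $h$ attain the maximum in $F_1$. Otherwise, let $h$ be a time after which $w=v=0$. Now put $n=\lfloor h\sqrt t\rfloor$, and fix a small $\eta>0$.

For each slope $z$ of $\xi$, Cramér's theorem (Ref. 12) gives $k$ and $M$ with the following property. With probability at least $e^{-k(\Lambda^*(z)+\eta)}$, a group of $k$ customers has mean increment within $\eta$ of $z$ and all masses at most $M$. Concatenating such groups gives an event $\mathcal B$, depending on $n$ consecutive customers, with
$$\mathrm{Prob}[\mathcal B]\ge\exp[-(\mathcal I(\xi)+C\eta)\sqrt t\,].$$
On $\mathcal B$, all masses are at most $M$ and the walk stays within $C\eta\sqrt t$ of $\sqrt t\,\xi(\cdot/\sqrt t)$. Started from empty queues, the sums of $T_k$ and $T_k'$ over this window are within $C\eta t$ of $t\int_0^hw$ and $t\int_0^hv$. Here $C$ does not depend on $\eta$.

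*Step 3: Placing the window.* We start the window at a customer $\nu$ determined by the earlier inputs. Conditionally on $\mathcal B$, the inputs before and after the window keep their laws. It suffices to show that the conditional error probability stays bounded away from zero when $\eta$ is small. Below, $o_P$ refers to the conditional law. For our choices of $\nu$, the variables $W_\nu$, $V_\nu$, $A_{\nu-1}$, and $A'_{\nu-1}$ are $o_P(\sqrt t)$, because their maxima over $O(t)$ indices are.

*Type 0.* Let $\nu$ be the first customer to reach queue 2 after time $t$. The window does not affect $H'(t)=J't+o_P(t)$. For each fixed $M'$, the event $a_\nu\le t-M'\sqrt t$ has probability bounded away from zero. If $\lambda>\lambda'$, this follows from the law of large numbers. If $\lambda=\lambda'$, it holds because $(a_\nu'-a_\nu)/\sqrt t$ has a nondegenerate normal limit, by Anscombe's theorem.

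Take $M'>Mh+1$. On this event, the whole window leaves queue 1 by time $t$, apart from a set of probability $o(1)$. The customers before, in, and after the window each contribute at least as much to $H(t)$ as they would if their group found the queue empty. Hence
$$H(t)\ge Jt+t\int_0^hw-C\eta t-o_P(t). \tag{7}$$
For small $\eta$, this gives an error.

*Type 2.* Let $\nu=1$. Then (7) holds again, and $V_{n+1}\le C\eta\sqrt t$. Compared with a restart from empty, this residual raises each later system time in queue 2 by at most $C\eta\sqrt t$. It does so only until the walk $\sum Y_k$ has fallen by that amount. With probability tending to one, this takes at most $C\sqrt t$ customers. Thus
$$H'(t)\le J't+t\int_0^hv+C\eta t+o_P(t),$$
and an error follows.

*Type 1.* Let $\tau$ be the time from the first arrival of the window to its last departure from queue 1, computed from an empty start. On $\mathcal B$, we have $c\sqrt t\le\tau\le Mn$. At the cost of a polynomial factor in its probability, shrink $\mathcal B$ so that $\tau\in[\tau_t,\tau_t+1]$ for a deterministic $\tau_t$.

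Let $\nu$ be the first customer to arrive after $t-\tau_t$, and put $m=\nu+n-1$. Then $0\le D_m-t=o_P(\sqrt t)$, and $D_{\nu-1}\le t$ with probability tending to one. By (5),
$$H(t)-H'(t)\ge\sum_{k\le m}(T_k-T_k')-n(D_m-t).$$
The customers before $\nu$ contribute $-\Delta t+o_P(t)$ to the sum. The window contributes at least $(\Delta+\epsilon-C\eta)t-nV_\nu$. Again there is an error.

Letting $\eta\to0$ and then $\epsilon\to0$ proves (3). □

Let $\mathcal H$ be the closed convex hull of the support of $(X,Y)$. The function $\Lambda^*$ is infinite outside $\mathcal H$. It is finite on the relative interior of $\mathcal H$, which contains $\bar z$. Replacing $\xi(u)$ by $(1-\epsilon)\xi(u)+\epsilon\bar zu$ therefore shows that
$$K_j=\infty\iff F_j(\xi)\le0\ \text{ for every path with slopes in }\mathcal H. \tag{8}$$

The next result excludes all speeds between $\sqrt t$ and $t$.

**Theorem 3.2.** If a scheme has type $j$ and $K_j=\infty$, then $P_e(t)\le e^{-ct}$ for some $c>0$ and all large $t$.

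**Proof.** Here $j$ is 1 or 2. By (8), $\mathcal H$ misses the quadrant $\{z_1>0,z_2<0\}$. Separating these convex sets, and using $EY<0$, gives $X\le\beta Y$ a.s. for some $\beta\ge0$. Hence $W_k\le\beta V_k$, and the busy periods of queue 2 are regeneration cycles for both queues.

For the $i$th cycle, let $R_i$, $R_i'$, and $B_i$ be the sums of $T_k-T_k'$, of $T'_k$, and of $\omega_k$. Apply (8) and (2) to the interpolated walk of this cycle. This gives $R_i\le2B_i$. For type 1, it gives the same bound for every initial part of the cycle. Thus $R_i$, $B_i$, and $-R_i'$ all have finite moment generating functions at small positive arguments.

Take $n,n'$ as in (4), and let $m,m'$ count the cycles completed by these customers. Let $\bar\ell$ be the mean number of customers in a cycle. Except with exponentially small probability, $m$ and $m'$ are within $\epsilon t$ of $\lambda t/\bar\ell$ and $\lambda't/\bar\ell$. For small $\epsilon$, (4) then gives
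$$H(t)-H'(t)\le\sum_{i\le m}R_i+2B_{m+1}-\sum_{m+1<i\le m'}R_i'.$$
By Little's law, $ER_i=\bar\ell(J/\lambda-J'/\lambda')$ and $ER_i'=\bar\ell J'/\lambda'$. For each fixed admissible pair $(m,m')$, the right side is a sum of independent variables with total mean at most $-(\Delta-C\epsilon)t$. Apply Chernoff's bound and sum over the $O(t^2)$ pairs. □

## 4. Effect of Dependence on the Rate

### 4.1. Dual Formula

Let $\mathcal Q_2$ consist of the pairs $(b,q)$ such that $b>0$, the function $q:(-\infty,b]\to[0,\infty)$ vanishes near $-\infty$, and $q(s)-s$ is nonincreasing. Let $\mathcal Q_1$ require in addition that $q(s)=0$ for $s\le0$. Let $\mathcal Q_0$ require $q\equiv0$. Define
$$G_j=\sup_{(b,q)\in\mathcal Q_j}\ -\int_{-\infty}^b\Gamma(s^+,q(s))\,ds. \tag{9}$$
In particular,
$$G_0=-\int_0^\gamma\log Ee^{sX}\,ds\in(0,\infty).$$

**Theorem 4.1.** For every scheme,
$$K_0=2\sqrt{G_0},\qquad K_1=2\sqrt{G_1},\qquad 2\sqrt{G_1}\le K_2\le2\sqrt{G_2}.$$
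Under CRN, $K_2=2\sqrt{G_2}$.

**Proof.** *Step 1: Lower bounds.* We use two inequalities. The first is
$$\Lambda^*(\dot\xi)\ge p\dot x-q\dot y-\Gamma(p,q). \tag{10}$$
For the second, suppose that $r\ge0$, that $r(u)+u$ is nondecreasing, and that $r(\tau)=0$. Since $\dot y\le\dot v$, integration by parts gives
$$\int_\sigma^\tau r\dot y\le\int_\sigma^\tau v. \tag{11}$$

Fix $(b,q)\in\mathcal Q_j$ with value $\Phi>0$ in (9). Let $E=(\sigma,\tau)$ be an interval on which $w>0$, with $w(\sigma)=0$. Given $c>0$, put $\kappa=c(\tau-\sigma)/b$ and
$$p_E(u)=c(\tau-u)^+,\qquad q_E(u)=\kappa\,q(c(\tau-u)/\kappa),\qquad u\ge\sigma.$$
Set both functions to zero for $u<\sigma$. Then $\int p_E\dot x=c\int_Ew$, and $q_E(u)/c+u$ is nondecreasing. If $\kappa\le1$, convexity and $\Gamma(0,0)=0$ give
$$\int\Gamma(p_E,q_E)\,du\le-\kappa^2\Phi/c. \tag{12}$$

Let $j\le1$, and choose $c$ so that $\kappa=1$. Put $f_E=\int_Ew$ if $j=0$, and $f_E=\int_E(w-v)$ if $j=1$. By (10)–(12), the cost incurred on $E$ is at least $cf_E+\Phi/c$, and hence at least $2\sqrt{\Phi f_E^+}$. Sum over the excursions of $w$, cutting them off at the maximizing $h$ when $j=1$. This gives $\mathcal I\ge2\sqrt{\Phi F_j}$.

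Now let $j=2$, under CRN. Use a single $c$, chosen so that $\kappa=1$ for the longest excursion. Put $\tilde p=\sum_Ep_E$ and $\tilde q=\max_Eq_E$. At each time, at most one $p_E$ is nonzero. Lemma 2.1(ii) and $\Gamma(0,\cdot)\ge0$ therefore give
$$\Gamma(\tilde p,\tilde q)\le\sum_E\Gamma(p_E,q_E).$$
Inequality (11) applies to $\tilde q/c$. Hence $\mathcal I\ge cF_2+\Phi/c\ge2\sqrt{\Phi F_2}$ whenever $F_2>0$.

*Step 2: Upper bounds.* Fix $0<K<K_j$. We show that $G_j\ge K^2/4$. Let $\mathcal R_2$ be the set of integrable, right-continuous $r\ge0$ on $[0,\infty)$ with $r(u)+u$ nondecreasing. Let $\mathcal R_1$ be the subset vanishing on $[1,\infty)$, and let $\mathcal R_0=\{0\}$. For paths of finite cost, define
$$\mathcal L(\xi,r)=\int_0^1(1-u)\dot x-\int_0^\infty r\dot y,\qquad \tilde F(\xi)=\inf_{r\in\mathcal R_j}\mathcal L(\xi,r).$$

We claim that $\mathcal I\ge K\sqrt{\tilde F^+}$. The first integral equals $\int_0^1x\le\int_0^1w$, which settles $j=0$. For $j=1$, let $h=1$. For $j=2$, let $h$ be the first zero of $v$ in $[1,\infty)$. Let $r(u)$ be the time from $u$ to the next zero of $v$ or to $h$, whichever comes first, with $r=0$ after $h$. Then $\int r\dot y=\int_0^hv$. Thus $\tilde F(\xi)\le F_j(\hat\xi)$, where $\hat\xi$ follows $\xi$ until $h$ and then has slope $\bar z$. Since $\mathcal I(\hat\xi)\le\mathcal I(\xi)$, the claim follows.

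The function $\tilde F$ is concave and $\mathcal I$ is convex. We can therefore separate the convex sets
$$\{(f,i):f\le\tilde F(\xi),\ i\ge\mathcal I(\xi)\text{ for some }\xi\},\qquad\{(f,i):f>0,\ i<K\sqrt f\}.$$
A nonvertical separating line gives $c>0$ such that
$$\mathcal I(\xi)-c\tilde F(\xi)\ge K^2/(4c)\quad\text{for all }\xi. \tag{13}$$
If the line is vertical, then $\tilde F\le0$ everywhere. Taking $p=\gamma(1-u)^+$ and $q=0$ in (10) gives $\mathcal I\ge\gamma\tilde F+G_0/\gamma$. Hence (13) holds in this case too, for large $c$.

We now use the lopsided minimax theorem (Ref. 13, Chapter 6). Suppose that a function on a product of convex sets is convex in $\xi$, is concave and upper semicontinuous in $r$, and has compact superlevel sets in $r$ for one $\xi$. Then inf–sup equals sup–inf, and the latter supremum is attained.

Apply this to $\mathcal I-c\mathcal L$, with the local $L^1$ topology on $\mathcal R_j$. Semicontinuity follows from Fatou's lemma, since eventually $\dot y=EY<0$. For $\xi(u)=\bar zu$, the superlevel sets have the form $\{\int r\le C\}$, and they are compact by Helly's theorem. We obtain one $r\in\mathcal R_j$ such that
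$$\mathcal I(\xi)-c\mathcal L(\xi,r)\ge K^2/(4c)\quad\text{for all }\xi.$$

Minimize over the slopes on $[0,1+r(1)]$, using slope $\bar z$ afterwards. The function $\Gamma$ is a countable supremum of functions $pz_1-qz_2-\Lambda^*(z)$. Monotone convergence and approximation by step functions therefore give
$$-\int_0^{1+r(1)}\Gamma(c(1-u)^+,cr(u))\,du\ge K^2/(4c).$$
On $[1,\infty)$, lower $r$ to $(r(1)+1-u)^+$. This does not increase $\Gamma(0,cr)$. The pair $b=c$, $q(s)=cr(1-s/c)$ now belongs to $\mathcal Q_j$ and has value at least $K^2/4$. □

### 4.2. When Dependence Helps

From now on, $K$ denotes the constant $K_j$ belonging to the type of the scheme.

**Theorem 4.2.** We have $K>K_0$ if and only if the type is 1 or 2 and
$$E[Ye^{sX}]>0\quad\text{for some }s\in(0,\gamma). \tag{14}$$
Under CRN, (14) is equivalent to $E[Ye^{\gamma X}]>0$.

**Proof.** For type 0 there is nothing to prove. Suppose that (14) fails, and let $q\ge0$. For $0\le s\le\gamma$, Jensen's inequality under the tilt $e^{sX}$ gives $\Gamma(s,q)\ge\Gamma(s,0)$. For $s>\gamma$, the tilt $e^{\gamma X}$ gives
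$$\Gamma(s,q)\ge(s-\gamma)E[Xe^{\gamma X}]-qE[Ye^{\gamma X}]\ge0.$$
Together with $\Gamma(0,q)\ge0$, these bounds show that $G_2=G_0$.

Suppose instead that (14) holds at $s_0$. Near $(s_0,0)$, the function $\Gamma$ is smooth and strictly decreasing in $q$. Taking $b=\gamma$ and $q(s)=(\eta-|s-s_0|)^+$ with $\eta$ small shows that $G_1>G_0$. Theorem 4.1 completes the equivalence. The last assertion follows from Lemma 2.1(iii). □

**Remark 4.1.** Condition (14) says that some tilt which builds the long busy period of queue 1 also overloads queue 2. It fails under independence and under negative quadrant dependence of $(X,Y)$. Thus, in contrast with the exponential setting of Ref. 3, negative dependence never lowers the constant. Positive dependence raises it only past a threshold.

**Theorem 4.3.** Consider a scheme of type 1 or 2. If
$$X\le\beta Y\ \text{ a.s. for some }\beta\in(0,1], \tag{15}$$
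then $P_e(t)$ decays at least exponentially. Condition (15) is also necessary for type 1, and for type 2 when $(0,0)\in\mathcal H$.

**Proof.** Under (15), every path with slopes in $\mathcal H$ has $w\le\beta v\le v$. Apply (8) and Theorem 3.2.

Suppose that (15) fails. Then $\mathcal H$ meets the cone $\{z_1>0,z_1>z_2\}$. Otherwise, separation would give $X\le\beta Y$ with $\beta\in[0,1]$, and $\beta=0$ is excluded by Assumption 2.1(ii). Following a slope in this cone for unit time makes $w>v$, so that $F_1>0$. If $(0,0)\in\mathcal H$, the path can then stand still for as long as needed to make $F_2>0$. Apply (8) and Theorem 3.1. □

## 5. Maximal Gain from Common Random Numbers

**Theorem 5.1.** For fixed marginals, every scheme satisfies
$$2\sqrt{G_0}=K^{\rm ind}\le K\le K^{\rm CRN},$$
where $K^{\rm ind}$ belongs to independent simulation.

**Proof.** The first two relations follow from Theorems 4.1 and 4.2. For the last, we may assume that the type $j$ is 1 or 2. The CRN scheme then has the same type. By Theorem 4.1 and Lemma 2.1(i),
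$$K\le2\sqrt{G_j}\le2\sqrt{G_j^{\rm CRN}}=K^{\rm CRN}.\qquad\square$$

When $\lambda>\lambda'$, all schemes have the same constant. Queue 1 then uses a positive fraction of random numbers that queue 2 does not reach by time $t$, and the long busy period can occur among these. This leads to a much stronger conclusion.

**Theorem 5.2.** Suppose that $\lambda>\lambda'$. For every scheme, there is $c>0$ such that
$$P_e(t)\ge c\,P_e^{\rm ind}(t)\quad\text{for all large }t.$$

**Proof.** Let $\ell_i,\alpha_i,\zeta_i$ be the number of customers, the area, and the cycle duration of the $i$th busy period of queue 1; see the Appendix. Put $\psi(z)=\mathrm{Prob}[\alpha>z]$. We compare both probabilities with $t\psi(\Delta t)$.

*Step 1: Regularity of $\psi$.* Choose $\eta\in(0,1)$ with $\mathrm{Prob}[X\ge\eta]>0$. A run of $C\sqrt z$ such increments shows that $\psi(z)\ge e^{-C\sqrt z}$ for large $z$. Since $\alpha\le\ell\sum_{k\le\ell}S_k$, we can decrease $\eta$ so that
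$$\mathrm{Prob}[\alpha>z,\ \ell<\eta\sqrt z]\le\mathrm{Prob}\Big[\sum_{k\le\sqrt z}S_k>\sqrt z/\eta\Big]\le\psi(z)/2.$$
Placing a customer with $X\ge\eta$ in front of a busy period raises its area by at least $\eta\ell$. Hence $\psi(z+\eta^2\sqrt z)\ge c\psi(z)$. It follows that, for large $z$,
$$\psi(z-u)\le Ce^{Cu/\sqrt z}\psi(z),\qquad u\ge0. \tag{16}$$
For $u\le z/2$, this is obtained by iteration. For $u>z/2$, it follows from the lower bound on $\psi$.

*Step 2: Independent simulation.* Let $\hat\alpha_k=\alpha_k1\{\alpha_k\le\delta t\}$, with $\delta$ small and fixed. Except with exponentially small probability, each queue begins at most $n=\lceil Ct\rceil$ busy periods by time $t$. By (3) and (6), errors with two large busy periods have probability $o(P_e^{\rm ind}(t))$.

Otherwise, for some $i\le n$, no busy period of queue 1 begun by time $t$ is large, except possibly the $i$th. Then $H(t)-Jt\le\alpha_i+U_i$ and $J't-H'(t)\le U'$, where
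$$U_i=\max_{0\le m\le n}\sum_{k\le m,\,k\ne i}(\hat\alpha_k-J\zeta_k)+J\max_{k\le n,\,k\ne i}\zeta_k,$$
$$U'=\max_{0\le m\le n}\sum_{k\le m}(J'\zeta_k'-\alpha_k')+J'\big(A_0'+\max_{k\le n}\zeta_k'\big).$$
Both are nonnegative and independent of $\alpha_i$. By (16), with a constant $C_1$ that does not depend on $\delta$,
$$\mathrm{Prob}[\alpha_i>\Delta t-U_i-U']\le C\psi(\Delta t)\,E\exp[C_1(U_i+U')/\sqrt t\,].$$

The last expectation is bounded uniformly in $i$ and $t$. To see this, put $\theta=8C_1/\sqrt t$, and choose $\delta$ so small that (17) holds. Each summand $\chi$ above has nonpositive mean. Therefore,
$$Ee^{\theta\chi}\le1+\theta^2E[\chi^2e^{\theta\chi^+}]\le1+C/t.$$
By Doob's inequality, each maximum of partial sums exceeds $x$ with probability at most $Ce^{-\theta x}$. The remaining terms exceed $x$ with probability at most $Cte^{-cx}$. Hölder's inequality now gives the bound. Summing over $i$ yields
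$$P_e^{\rm ind}(t)\le Ct\psi(\Delta t).$$

*Step 3: An arbitrary scheme.* Fix $\lambda'<\lambda_a<\lambda_b<\lambda$ and $0<\eta<1-\lambda_b/\lambda$. For $\lambda_at\le iE\ell\le\lambda_bt$, let $k$ be the first customer of the $i$th busy period of queue 1. Let $E_i$ be the intersection of the following events.

(a) We have $a_k'>t$, $a_k\le(1-\eta)t$, $H'(t)\le J't+M\sqrt t$, and $H(a_k)\ge Ja_k-M\sqrt t$. Moreover, all earlier busy periods of queue 1 have area at most $\Delta t$.

(b) We have $\zeta_i\le M\sqrt t$ and $\alpha_i>\Delta t+(3+J)M\sqrt t$.

(c) We have $H(t)-H(a_k+\zeta_i)\ge J(t-a_k-\zeta_i)-M\sqrt t$.

The events $E_i$ are disjoint, and each implies an error. Because $a_k'>t$, event (a) depends only on the inputs before customer $k$. It is therefore independent of (b).

Fix $M$ large. By the law of large numbers and the regenerative central limit theorem (Ref. 14), event (a) has probability at least $1/2$, uniformly in $i$. So does (c), conditionally on (a) and (b). By Step 1, event (b) has probability at least
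$$\psi(\Delta t+(3+J)M\sqrt t)-Ce^{-cM\sqrt t}\ge c'\psi(\Delta t).$$
Summing over $i$ gives $P_e(t)\ge ct\psi(\Delta t)$. □

**Example 5.1.** Consider two M/M/1 queues under CRN, with service rates $\mu,\mu'$ and loads $\rho<\rho'<1$. Here $\gamma=\mu-\lambda$, the origin lies in $\mathcal H$, and
$$E[Ye^{\gamma X}]=(\rho'/\rho-\rho)/\lambda'>0.$$
Moreover, $X\le\beta Y$ holds exactly when $\mu'/\mu\le\beta\le\lambda'/\lambda$. Three regimes result.

| Parameters | Effect of CRN relative to independence |
|---|---|
| $\lambda>\lambda'$ | The error probability falls by at most a constant factor. |
| $\lambda\le\lambda'$, $\mu<\mu'$ | The speed remains $\sqrt t$, with a strictly larger constant. |
| $\lambda\le\lambda'$, $\mu\ge\mu'$ | Convergence becomes at least exponential. |

**Example 5.2.** Example 5.1 of Ref. 3 compares five M/G/1 designs with Weibull service times of shape at least one. The best has arrival rate 1 and mean queue length about 0.78. Its nearest competitor has arrival rate 0.5 and mean queue length 1. The other three means exceed 1.1. Assumption 2.1 holds for each comparison with the best design.

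The overall error probability lies between the maximum and the sum of the four pairwise ones. Each pair has $K\ge K_0$, and the nearest competitor gives a pair of type 0. Hence, under every scheme, the overall error probability is
$$\exp[-(K_0\sqrt\Delta+o(1))\sqrt t\,],\qquad \Delta\approx0.22,\quad K_0\sqrt\Delta\approx0.40.$$
In particular, the exponential rate studied in Ref. 3 is zero here for every scheme.

Under independence, the other three pairs are asymptotically negligible. Theorem 5.2 thus shows that CRN reduce the overall error probability by at most a constant factor. This is compatible with the improvement seen in the simulations of Ref. 3, since that factor may be large.

**Remark 5.1.** Three quantities are not evaluated here: the exponential rate in Theorem 3.2, the best constant in Theorem 5.2, and a dual expression for $K_2$ under general schemes other than CRN. The last is given by (1) and bounded in Theorem 4.1.

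## 6. Appendix: Busy Period Estimates

The first busy period of queue 1 has $\ell=\min\{k\ge1:W_{k+1}=0\}$ customers, area $\alpha=\sum_{k\le\ell}T_k$, and cycle duration $\zeta=\sum_{k\le\ell}A_k$. Successive busy periods, together with the inputs of both queues for their customers, are i.i.d. Regeneration and Little's law give $E\ell=\lambda E\zeta$ and $E\alpha=JE\zeta$ (Ref. 14).

By Chernoff's bound, $\ell$ has an exponential tail. So does the total mass, since
$$\mathrm{Prob}\Big[\sum_{k\le\ell}\omega_k>z\Big]\le\mathrm{Prob}[\ell>\epsilon z]+\mathrm{Prob}\Big[\sum_{k\le\epsilon z}\omega_k>z\Big].$$
The area is at most the square of the mass. Hence $Ee^{c_0\sqrt\alpha}<\infty$ for some $c_0>0$. The same facts hold for queue 2.

Chernoff's bound also shows that the counts of arrivals, departures, and busy periods used above deviate by $\epsilon t$ from their linear asymptotes only with exponentially small probability. Finally, $\hat\alpha=\alpha1\{\alpha\le\delta t\}$ satisfies
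$$\theta\hat\alpha\le c_0\sqrt\alpha/2\qquad\text{whenever }0<\theta\le c_0/(2\sqrt{\delta t}). \tag{17}$$

**Lemma 6.1.** Fix $L>0$ and a small $\epsilon>0$. For every sufficiently small $\delta$, there are $N,M$ such that the following hold for large $t$, outside an event of probability at most $e^{-L\sqrt t}$. The constant $C$ depends only on the marginals.

(i) Among busy periods starting by customer $2(\lambda+\lambda')t$, at most $N$ of queue 1 have area above $\delta t$, and none of either queue has more than $M\sqrt t$ customers.

(ii) The busy periods of queue 1 that start by customer $(\lambda+\epsilon)t$ and have area at most $\delta t$ have total area at most $(J+C\epsilon)t$.

(iii) The sum of $T_k'$ over $k\le(\lambda'-\epsilon)t$ remains at least $(J'-C\epsilon)t$ after any $2NM\sqrt t$ terms are deleted.

**Proof.** For (ii), we may assume that at most $n=\lceil(\lambda+2\epsilon)t/E\ell\rceil$ busy periods are involved. Take $\theta=c_0/(2\sqrt{\delta t})$. By (17), $Ee^{\theta\hat\alpha}\le1+\theta E\alpha+C\theta^2$. Hence
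$$\mathrm{Prob}\Big[\sum_{i\le n}\hat\alpha_i>nE\alpha+\epsilon t\Big]\le\exp\big[-c_0\epsilon\sqrt t/(2\sqrt\delta)+O(1)\big].$$
This is small enough when $\delta$ is small.

Given $\delta$, statement (i) fails with probability at most
$$(Ct)^Ne^{-c_0N\sqrt{\delta t}}+Cte^{-cM\sqrt t}.$$
This is small enough for large $N$ and $M$.

For (iii), choose $B$ such that the stationary system time satisfies $\lambda'E\min(T',B)\ge J'-\epsilon$. Apply Chernoff's bound to the cycle sums of $\min(T_k',B)$. Deleting $O(\sqrt t)$ of these bounded terms changes the total by only $O(\sqrt t)$. □
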